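# Learning parents and children under adjacency faithfulness with a nearly optimal number of independence tests

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an algorithm, Bottom-Up Parents and Children (*BUPC*), that finds the parents and children of every variable of a Bayesian network. It needs only adjacency faithfulness, and it stays correct when its tests miss any number of dependencies between non-adjacent variables. On $n$ variables of unknown maximum degree $\Delta$ it performs at most $\binom n2+O(n\,2^{\Delta}\Delta^3\log\Delta)$ conditional independence tests. The best earlier bound that we know of under this assumption has $2^{\Theta(\Delta\log\Delta)}$ in place of $2^\Delta$. Our bound is optimal up to a factor polynomial in $\Delta$, as is its refinement for networks with few parents per node. We also prove that local algorithms, Max-Min Parents and Children among them, need $2^{\Omega(\Delta\log\Delta)}$ tests when dependencies can be missed in this way.

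**Keywords** Bayesian networks · Structure learning · Adjacency faithfulness · Query complexity

## 1. Introduction

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG). Many methods for learning the graph begin by finding the set $\mathbf{PC}_T$ of parents and children of each variable $T$. Together these sets form the skeleton of the network.

Tsamardinos, Brown and Aliferis (2006) built their Max-Min Hill-Climbing algorithm (*MMHC*) on a procedure for this task, Max-Min Parents and Children (*MMPC*). Their main theorem (Theorem 3 there) says that *MMPC* returns $\mathbf{PC}_T$ if the distribution is faithful and the tests are correct. They remark that the proof only requires adjacent variables to stay dependent under all conditioning, a property now called adjacency faithfulness (Ramsey, Spirtes & Zhang, 2006).

The theorem leaves the cost open. Their bound on the number of tests is exponential in the size of a candidate set, which can contain all $n$ variables. They obtain a bound in terms of the degree only by assuming, on experimental grounds, that the candidate sets stay comparable in size to the true ones.

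Later algorithms have strong worst-case guarantees (Mokhtarian et al., 2021; Franquesa Monés, Zhang & Uhler, 2026), but they rely on dependencies between non-adjacent variables to infer edge directions. Under adjacency faithfulness alone, the best method we know of is exhaustive search inside Markov blankets. A blanket can have about $\Delta^2$ members when the maximum degree is $\Delta$, so this search costs $2^{\Theta(\Delta\log\Delta)}$ tests per variable.

In this paper we show that the true cost is $2^\Delta$, up to polynomial factors (Table 1). Our algorithm, *BUPC*, reaches the conclusion of the *MMPC* theorem at this cost. It is deterministic, is not told $\Delta$, and makes no assumption about candidate sets.

**Table 1** Tests used to find all the sets $\mathbf{PC}_T$ under adjacency faithfulness

| Method | Worst-case bound |
|---|---|
| *MMPC*, with candidate sets of size $c\le n-1$ | $O(n^2 2^{c})$ |
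| Adjacency phase of *PC* | $O(n^{\Delta+2})$ |
| Search over blanket subsets of size at most $\Delta$ | $O(n^2+n\Delta^2(e\Delta)^\Delta)$ |
| *BUPC* (Theorem 1) | $\binom n2+O(n\,2^\Delta\Delta^3\log\Delta)$ |
| Any algorithm (Theorem 3) | $\Omega(n^2+n\,2^\Delta\Delta)$ |

We also determine the cost, up to a factor polynomial in $\Delta$, for every bound on the number of parents. A variant of *BUPC* uses small conditioning sets and has a finite-sample guarantee (Theorem 2). Finally, we show that a better heuristic inside *MMPC* could not give Theorem 1, because no procedure that stays near its target can (Theorem 4).

## 2. Background

Let $\mathcal G$ be a DAG on a set $\mathcal V$ of $n$ variables. We write $\mathbf{Pa}_Y$ and $\mathbf{Ch}_Y$ for the parents and children of $Y$, and $\mathbf{PC}_Y$ for their union. We set $\Delta=\max(2,\max_Y|\mathbf{PC}_Y|)$. A node is not its own descendant. The distribution $P$ is Markov to $\mathcal G$, so every d-separation in $\mathcal G$ is a conditional independence in $P$.

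*Definition 1.* $P$ is *faithful* to $\mathcal G$ if it has no other conditional independencies. It is *adjacency faithful* if any two adjacent variables are dependent given every set of other variables.

*Definition 2.* The *moral graph* of a DAG joins two nodes if they are adjacent or share a child. The neighbors of a node in the moral graph form its *Markov blanket*.

A set $\mathbf S$ d-separates $X$ and $Y$ if and only if it separates them in the moral graph of the sub-DAG induced by $X$, $Y$, $\mathbf S$ and their ancestors (Lauritzen et al., 1990). In particular, two nodes that are not joined in the moral graph of $\mathcal G$ are d-separated by the set of all other nodes.

An algorithm sees the data only through a test $Ind(X;Y\mid\mathbf S)$, a function with values *true* and *false* that is symmetric in $X$ and $Y$.

*Definition 3.* A test is *admissible* for $\mathcal G$ if

1. it returns *false* whenever $X$ and $Y$ are adjacent, and
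2. it returns *true* whenever $\mathbf S$ d-separates $X$ and $Y$.

All other answers are arbitrary. The exact test of an adjacency faithful distribution is admissible, so the assumptions of the *MMPC* theorem imply admissibility. The definition also covers a test that detects every edge but lacks the power to detect dependence along longer paths.

## 3. The Bottom-Up Parents and Children algorithm

*BUPC* maintains an undirected graph $\mathcal H$ that contains the skeleton. We call an edge of $\mathcal H$ *false* if it is not in the skeleton.

To separate $Y$ from a non-adjacent non-descendant, one need not find $\mathbf{Pa}_Y$ exactly. Any set that contains the parents and no descendant of $Y$ will do. Such a set is hard to guess while $Y$ has many false edges to descendants. Those edges, however, can be deleted from their lower ends. Once they are gone, a guess has to be right only about the at most $\Delta$ true neighbors of $Y$. The algorithm is arranged so that this happens from the bottom of the network upward, although it never learns a topological order.

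### 3.1. Probe lists

The algorithm accepts an upper bound $d\ge1$ on the number of parents of a node. If none is known, we take $d=n$. Define

$$
W(k,d)=\begin{cases}2^k & \text{if } k\le 2d,\\[2pt] \dfrac{k^k}{d^d(k-d)^{k-d}} & \text{if } k>2d.\end{cases}
$$

Always $W(k,d)\le 2^k$, and in the second case $W(k,d)\le(ek/d)^d$.

*Definition 4.* A *probe* on a set $\mathbf N$ is a pair $(X,\mathbf S)$ with $X\in\mathbf N$ and $\mathbf S\subseteq\mathbf N\setminus\{X\}$. For $|\mathbf N|>k$, a *$k$-probe list* on $\mathbf N$ is a list of probes with the following property. For all disjoint $\mathbf A,\mathbf B\subseteq\mathbf N$ with $|\mathbf A|\le d$ and $|\mathbf A|+|\mathbf B|\le k$, some probe in the list satisfies

$$\mathbf A\subseteq\mathbf S,\qquad \mathbf B\cap(\mathbf S\cup\{X\})=\emptyset .$$

Lemma 3 in Appendix A gives such lists of length little more than $W(k,d)$. They do not depend on the data, and we fix a shortest one for each value of $|\mathbf N|$ and $k$.

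### 3.2. *BUPC*

**Algorithm 1** *BUPC*

```
    Input: test Ind; bound d on the number of parents (default n)
    Output: the parents and children of every variable

    % Phase I: Screen
 1: H = graph joining X and Y iff Ind(X;Y | V \ {X,Y}) is false

    % Phase II: Prune
 2: for k = 1, 2, ... do                                % round k
 3:     mark every node active
 4:     while some node Y is active do
 5:         mark Y inactive; N = neighbors of Y in H
 6:         if |N| <= k then L = all probes (X,S) on N with |S| <= d
 7:         else L = the k-probe list on N
 8:         test Ind(X;Y | S) for (X,S) in L, stopping at the first true
 9:         if a test returned true then
10:             delete the edge X - Y from H; mark X and Y active
11:     if every node has at most k neighbors in H then
12:         return the neighbors in H of each variable
```

Appendix A proves our main result under two assumptions:

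1. The test is admissible for $\mathcal G$.
2. No node of $\mathcal G$ has more than $d$ parents (vacuous for the default $d=n$).

**Theorem 1.** *BUPC returns $\mathbf{PC}_T$ for every $T\in\mathcal V$. It performs at most*

$$\binom n2+O\!\left(n\,W(\Delta,d)\,\Delta^3\log\Delta\right)$$

*tests, where the implied constant is absolute and $W(\Delta,d)\le2^\Delta$.*

The number of tests is therefore polynomial whenever $\Delta=O(\log n)$. Blanket search guarantees this only for $\Delta=O(\log n/\log\log n)$. For $\Delta\le\log_2n-4\log_2\log_2n$, *BUPC* uses $1+o(1)$ tests per pair of variables.

### 3.3. Example

Suppose that $\Delta=10$ and that after Phase I a node $Y$ has 50 neighbors. They are 5 parents, 5 children and 40 spouses (other parents of its children), and 20 of the spouses are descendants of $Y$. Exhaustive search faces over two million candidate parent sets of size 5. A uniformly random subset contains the parents and avoids the 25 descendants with probability only $2^{-30}$.

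Now suppose that each descendant of $Y$ has been reduced to at most $k$ neighbors. Line 6, run at those descendants, deletes their 20 false edges to $Y$, and Line 10 reactivates $Y$. It no longer matters which of the remaining spouses a subset contains, and the probability rises to $2^{-10}$. When $Y$ has in turn been reduced, it removes the same obstacle for its ancestors.

## 4. Tests with small conditioning sets

Phase II conditions only on neighbors in $\mathcal H$, but Phase I conditions on $n-2$ variables. This can be avoided when the edges have a minimum strength.

Let $I$ denote mutual information in nats. Following Linfoot (1957), we measure association by

$$\rho(X;Y\mid\mathbf S)=\sqrt{1-e^{-2I(X;Y\mid\mathbf S)}} .$$

For Gaussian variables this is the absolute partial correlation. Let $\beta>0$ bound $I(Y;\mathcal V\setminus\{Y\})$ for all $Y$. One can take $\beta=\ln q$ for variables with at most $q$ values. For Gaussian variables with $\mathrm{Var}(Y)\le\kappa\,\mathrm{Var}(Y\mid\mathcal V\setminus\{Y\})$, one can take $\beta=\frac12\ln\kappa$.

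Given $0<\lambda\le1$, let $Ind$ return *true* when an estimate $\hat\rho$ is at most $\lambda/2$. Replace Phase I by one forward pass for each $Y$. Start from $\mathbf C_Y=\emptyset$, consider each $X\neq Y$ once, and add $X$ to $\mathbf C_Y$ if $Ind(X;Y\mid\mathbf C_Y)$ is *false*. Then join $X$ and $Y$ in $\mathcal H$ if $X\in\mathbf C_Y$ and $Y\in\mathbf C_X$.

**Theorem 2.** *Let $b=\lceil32\beta/\lambda^2\rceil$. Suppose that $\rho(X;Y\mid\mathbf S)\ge\lambda$ for adjacent $X,Y$ and $|\mathbf S|\le b$.*

*(a) If $|\hat\rho-\rho|\le\lambda/4$ whenever $|\mathbf S|\le b$, the modified algorithm (with $d=n$) returns every $\mathbf{PC}_T$. It performs at most $n(n-1)+O(n\,2^\Delta\Delta\,b\log^2(2b))$ tests, each conditioning on fewer than $b$ variables.*

*(b) For a centered nonsingular Gaussian distribution, the absolute sample partial correlations satisfy the hypothesis of (a) with probability at least $1-\delta$, given $O((b\log n+\log(1/\delta))/\lambda^2)$ independent samples.*

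No minimum strength is required of the dependencies between non-adjacent variables.

## 5. Time complexity and lower bounds

Theorem 1 counts tests and uses probe lists whose existence is shown by a probabilistic argument. Explicit lists are almost as short. A family of subsets of an $h$-element set is *$k$-universal* if it induces all $2^k$ subsets on every $k$-element subset. Naor, Schulman and Srinivasan (1995) construct one of size $2^kk^{O(\log k)}\log h$ in time $2^kk^{O(\log k)}h^{O(1)}$. The probes $(X,\mathbf F\setminus\{X\})$, with $X\in\mathbf N$ and $\mathbf F$ in the family, form a $k$-probe list. With these lists and unit-cost tests, *BUPC* runs in deterministic time $2^{\Delta+O(\log^2\Delta)}n^{O(1)}$.

The following bounds, proved in Appendix B, show that Theorem 1 can be improved by at most a factor polynomial in $\Delta$.

**Theorem 3.** *Let $2\le\Delta<n$. Consider a possibly randomized algorithm that knows the degree bound $\Delta$, uses exact tests, and must be correct with probability at least $2/3$.*

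*(a) Finding all the sets $\mathbf{PC}_T$ requires $\Omega(n^2+n\,2^\Delta\Delta)$ tests in the worst case, and finding one of them requires $\Omega(2^\Delta\Delta)$. This holds even for faithful distributions.*

*(b) For every $d\ge2$, finding all the sets requires $\Omega(n^2+nW(\Delta,d)/\Delta^2)$ tests on strictly positive, discrete, adjacency faithful networks with at most $d$ parents per node.*

Part (a) is essentially due to Mokhtarian et al. (2021), who state the global bound for the in-degree. See also Zhang, Shiragur and Uhler (2024). We include the short argument for completeness.

## 6. Related work

One line of work tries subsets of a candidate set until it finds a separator. It includes *PC* (Spirtes, Glymour & Scheines, 2000), *MMPC*, and the family of local algorithms of Aliferis et al. (2010). Ramsey, Spirtes and Zhang (2006) showed that the adjacency phase of *PC* needs only adjacency faithfulness. Correctness under this assumption is thus well known. Our contribution is to obtain it at nearly optimal cost.

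Margaritis and Thrun (1999) and Pellet and Elisseeff (2008) restrict the search to Markov blankets, and our Phase I is the total conditioning step of the latter. Schubert, Claassen and Magliacane (2025) discuss the search for a single target. The third row of Table 1 is what this approach gives when subsets are limited to size $\Delta$. Jahn et al. (2026) enumerate the subsets of neighborhoods in an undirected graph. Their assumptions are weaker still, and they aim at false discovery control instead of exact recovery.

A second line uses faithfulness to learn directions during the search. *MARVEL* (Mokhtarian et al., 2021) repeatedly recognizes and removes a sink-like variable, and performs $O(n^2+nd^22^d)$ tests. It is the closest antecedent of our bottom-up argument, although *BUPC* neither recognizes nor removes such variables. *GAS* (Franquesa Monés, Zhang & Uhler, 2026) performs $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph.

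Under full faithfulness these bounds can be much smaller than ours, but neither can hold under adjacency faithfulness. With $\Delta=n-1$, the networks in the proof of Theorem 3(b) have $s\le3$. They require $\Omega(n^d)$ tests for fixed $d$, and $\Omega(2^n)$ tests for unrestricted $d$.

Harviainen, Parviainen and Sharma (2026) study tests that make a bounded number of errors of any kind. Admissible tests may make any number of errors of one kind.

Two of our tools are borrowed. Guessing a set that contains one small unknown set and avoids another is the random separation method (Cai, Chan & Chan, 2006). The information bound on the forward pass in Section 4 comes from work on Markov networks (Netrapalli et al., 2010; Bresler, 2015).

## 7. *MMPC* vs. *BUPC*

*MMPC* removes a false descendant $X$ of $T$ by its symmetry correction, which repeats the search once, at $X$. In *BUPC* the search at $X$ may itself wait for the descendants of $X$, to any depth. We now show that this depth is needed, even for a single target.

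*Definition 5.* The *dependence graph* of a test joins $X$ and $Y$ if $Ind(X;Y\mid\mathbf S)$ is *false* for some $\mathbf S$. A procedure with target $T$ is *$r$-local* if, under every admissible test, each pair that it tests has a member within distance $r$ of $T$ in the dependence graph. Its conditioning sets are unrestricted.

*MMPC* is 1-local whatever rule it uses to rank candidates, since each pair it tests contains $T$ or a variable found dependent on $T$.

**Theorem 4.** *Consider finding $\mathbf{PC}_T$ from an admissible test for a DAG with a known degree bound $\Delta$.*

*(a) A 1-local procedure does so with $O(n\Delta^2+\Delta^2(e\Delta)^\Delta)$ tests.*

*(b) Let $\Delta\ge35$ and $r\ge1$. For some $n=O(r\Delta^2)$, every $r$-local procedure that is correct with probability at least $2/3$ on each $n$-variable instance needs, in the worst case, at least*

$$\tfrac13\left(2\left\lfloor\tfrac{\Delta-2}{4}\right\rfloor\right)^{\lfloor\Delta/35\rfloor}-\tfrac12\;=\;2^{\Omega(\Delta\log\Delta)}$$

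*tests.*

The proof is in Appendix C. Part (a) is the standard blanket search. Part (b) shows that its exponent has the right order among local procedures, even for a radius as large as $r=2^\Delta$. On the same instances *BUPC* learns the whole skeleton with $2^{O(\Delta)}$ tests.

## 8. Discussion, limitations, and future work

*BUPC* can replace *MMPC* in the first phase of *MMHC*. It gives no guarantee for the orientation phase, and adjacency faithfulness does not in general determine the equivalence class.

A factor $\Delta^2\log\Delta$ separates Theorem 1 from Theorem 3(a), and we do not know the exact polynomial. The networks of Theorem 3(b) have some variables with $2^\Delta$ values. Theorem 4(b) concerns admissible tests with yes-or-no answers. We have not shown that it holds for exact tests of an adjacency faithful distribution, or for procedures that receive accurate association values.

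Theorem 2 requires strong edges under conditioning sets of size up to $b$, which can exceed $\Delta$ considerably. The analysis of *PC* by Kalisch and Bühlmann (2007) involves only sets of size about $\Delta$, so our saving in tests can cost samples. All our results are worst-case bounds, and we have not evaluated *BUPC* experimentally.

## 9. Conclusion

Under adjacency faithfulness, finding all parents and children takes $\Theta(n^2)+n\,2^\Delta\Delta^{\Theta(1)}$ tests in the worst case. *BUPC* attains this bound even when dependencies between non-adjacent variables go undetected. It does so by letting deletions low in the network make the search higher up cheaper. With such tests, a procedure confined to the vicinity of its target must pay an additional factor of order $\log\Delta$ in the exponent.

## Appendix A: Proofs of correctness and cost

**Lemma 1.** *Let $X\ne Y$ and $\mathbf{Pa}_Y\subseteq\mathbf S\subseteq\mathcal V\setminus\{X,Y\}$. If $\mathbf S\cup\{X\}$ contains no descendant of $Y$, then $\mathbf S$ d-separates $X$ and $Y$.*

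**Proof:** Consider a path from $Y$ to $X$. If it starts by moving to a parent of $Y$, that parent is a non-collider in $\mathbf S$ and blocks it. Otherwise it starts by moving to a child. It is not a directed path, because $X$ is not a descendant of $Y$. Its first collider is then a descendant of $Y$, so neither that collider nor any of its descendants lies in $\mathbf S$. □

**Lemma 2.** *If Phase II starts from any graph containing the skeleton, it stops by round $\Delta$ and returns the skeleton.*

**Proof:** By admissibility no true edge is ever deleted. Each round ends, since nodes are reactivated only when an edge is deleted. A node is reactivated whenever its neighbor set changes. Hence, at the end of a round, every node has run through the entire list for its *current* neighbor set, and all these tests returned *false*.

At the end of round $k$, call a node *small* if it has at most $k$ neighbors in $\mathcal H$. Then:

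$$\text{a small node has no false edge to a non-descendant.}\tag{1}$$

Indeed, if a small node $Y$ had such an edge to $X$, its list would contain the probe $(X,\mathbf{Pa}_Y)$. That test returns *true* by Lemma 1.

If the algorithm stops, all nodes are small. Of the two ends of any edge, one is a non-descendant of the other. By (1), there is no false edge.

It remains to show that all nodes are small at the end of round $k=\Delta$, if that round is reached. Suppose not. Fix a topological order, let $Y$ be the last node in it that is not small, and let $\mathbf N$ be its neighbor set. Every descendant $Z$ of $Y$ is small and has $Y$ as a non-descendant, so by (1) there is no false edge between $Z$ and $Y$. Thus the descendants of $Y$ in $\mathbf N$ are exactly its children.

Apply Definition 4 with $\mathbf A=\mathbf{Pa}_Y$ and $\mathbf B=\mathbf{Ch}_Y$. The list of $Y$ contains a probe $(X,\mathbf S)$ such that $\mathbf{Pa}_Y\subseteq\mathbf S$ and $\mathbf S\cup\{X\}$ contains no descendant of $Y$. By Lemma 1 this test returns *true*, a contradiction. □

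For the cost, put $p=\min(1/2,d/k)$. We will use the inequality

$$p^i(1-p)^j\ge1/W(k,d)\qquad\text{whenever } i\le d,\ i+j\le k.\tag{2}$$

This is clear for $k\le2d$. For $k>2d$ we have $p<1/2$, so $p^i(1-p)^j\ge p^i(1-p)^{k-i}\ge p^d(1-p)^{k-d}=1/W(k,d)$. Since binomial probabilities sum to one, (2) also gives

$$\sum_{i\le d}\binom ki\le W(k,d).\tag{3}$$

**Lemma 3.** *A set of size $h>k\ge1$ has a $k$-probe list of length at most $\lceil x\rceil\le2x$, where*

$$x=W(k,d)\,\frac{h}{h-k}\,k\ln(2h+1).$$

**Proof:** Draw $X$ uniformly, and put each other element into $\mathbf S$ independently with probability $p$. Fix $(\mathbf A,\mathbf B)$ as in Definition 4. We have $X\notin\mathbf A\cup\mathbf B$ with probability at least $(h-k)/h$. By (2), the probe serves $(\mathbf A,\mathbf B)$ with probability at least $\theta=(h-k)/(hW(k,d))$. So $\lceil x\rceil$ independent probes all fail with probability less than $e^{-\theta x}=(2h+1)^{-k}$.

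There are at most $(2h+1)^k$ pairs $(\mathbf A,\mathbf B)$, since each is described by $k$ symbols that are either blank or an element with one of two labels. By the union bound, some list serves them all. □

**Lemma 4.** *Suppose each node $Y$ has $h_Y\le b$ neighbors at the start of Phase II. Then round $k$ performs at most*

$$W(k,d)\Big[nk^2+2k\ln(2b+1)\sum_Y\big(h_Y+k\ln(1+h_Y)\big)\Big]$$

*tests.*

**Proof:** Within a round, the degree of $Y$ drops between any two occasions on which $Y$ is processed. So $Y$ is processed at most once for each degree $h\le h_Y$. By (3), each degree $1\le h\le k$ costs at most $kW(k,d)$ tests. For the larger degrees, if any, use Lemma 3 and

$$\sum_{h=k+1}^{h_Y}\frac h{h-k}=(h_Y-k)+k\sum_{j=1}^{h_Y-k}\frac1j\le h_Y+k\ln(1+h_Y).\qquad\square$$

**Proof of Theorem 1:** Phase I performs $\binom n2$ tests. By admissibility, its output contains the skeleton and is contained in the moral graph. Lemma 2 gives correctness and shows that only rounds $k\le\Delta$ occur.

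Let $d_*=\min(d,\Delta)$. The moral graph has maximum degree at most $\Delta^2$. It has at most $nd_*(d_*+1)/2$ edges, since each edge lies within the set formed by some node and its parents. Hence $\sum_Yh_Y\le nd_*(d_*+1)$, and by concavity

$$\sum_Y\ln(1+h_Y)\le n\ln\big(1+d_*(d_*+1)\big)\le2nd_* .$$

By Lemma 4 with $b=\Delta^2$, round $k\le\Delta$ costs $O(n\,d_*\Delta^2\log\Delta\cdot W(k,d))$ tests.

Next, $W(k+1,d)/W(k,d)\ge1+d_*/\Delta$ for $k<\Delta$. If $k<2d$, the ratio is 2. Otherwise, the two formulas for $W$ agree at $2d$, and on the real interval $[2d,\Delta]$ the function $\ln W(x,d)$ has derivative $\ln\frac{x}{x-d}\ge\ln(1+d/\Delta)$. Summing a geometric series gives

$$\sum_{k\le\Delta}W(k,d)\le(1+\Delta/d_*)\,W(\Delta,d).$$

Phase II therefore costs $O(nW(\Delta,d)\Delta^3\log\Delta)$ tests. □

**Proof of Theorem 2:** (a) For $|\mathbf S|\le b$, adjacent pairs have $\hat\rho\ge3\lambda/4$ and d-separated pairs have $\hat\rho\le\lambda/4$. So both conditions of Definition 3 hold for these sets.

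If $X$ is added to a set $\mathbf C_Y$ of size at most $b$, then $\rho(X;Y\mid\mathbf C_Y)>\lambda/4$. Since $I\ge\rho^2/2$, this gives $I(X;Y\mid\mathbf C_Y)>\lambda^2/32$. By the chain rule, $b$ additions would make $I(Y;\mathbf C_Y)>\beta$, which is impossible. Thus $|\mathbf C_Y|<b$ throughout, and every member of $\mathbf{PC}_Y$ is added when considered.

So $\mathcal H$ contains the skeleton and has all degrees below $b$, and Phase II only uses sets of size below $b$. Lemmas 2 and 4 now apply with $W(k,n)=2^k$ and $\Delta\le b+1$, and give the claim.

(b) The singular values of an $M\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Put $s=\min(b+2,n)$ and $\eta=\lambda/10$. Apply this bound to the whitened data of each set $\mathbf A$ of $s$ variables, and take a union bound over the at most $n^s$ sets. With the stated sample size, the true and sample covariance matrices satisfy

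$$(1-\eta)\Sigma_{\mathbf A}\preceq\hat\Sigma_{\mathbf A}\preceq(1+\eta)\Sigma_{\mathbf A}$$

for all these sets, with probability at least $1-\delta$.

The conditional variance of a linear combination of $X$ and $Y$ given $\mathbf S$ is a minimum of the covariance quadratic form over the coefficients of $\mathbf S$. Hence, for $|\mathbf S|\le b$, the same inequalities hold for the $2\times2$ conditional covariance matrices. Rescale so that the true one has unit diagonal. Evaluating at $(1,0)$, $(0,1)$ and $(1,\pm1)$ shows that each entry of the estimate is within $\eta$ of the true entry. The partial correlations then differ by at most $2\eta/(1-\eta)<\lambda/4$. □

## Appendix B: Proof of the lower bounds

**Lemma 5.** *Consider a base instance and $J$ alternatives, each with a correct output different from that of the base. Suppose each possible test distinguishes at most one alternative from the base. Then an algorithm that is correct with probability at least $2/3$ on each of these instances needs at least $J/3$ tests in the worst case.*

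**Proof:** Suppose it makes at most $q$ tests, and run it on the base. For some alternative, the probability of making a test that distinguishes it is at most $q/J$. Outside this event, the run on that alternative with the same random bits is identical. The probabilities of giving the base's correct output must differ by at least $1/3$ between the two instances, so $q/J\ge1/3$. □

**Proof of Theorem 3:** Every DAG has a strictly positive faithful distribution on binary variables (Meek, 1995). Take the empty graph as the base and the $\binom n2$ skeletons with one edge as alternatives. This gives the term $\Omega(n^2)$ in both parts.

For the other terms, form $\lfloor n/(\Delta+1)\rfloor$ independent blocks of $\Delta+1$ variables, and leave any other variables isolated. Each alternative changes one block.

(a) In the base, each block is a complete DAG. Choose a block $\mathbf K$, a pair $X,Y\in\mathbf K$ and a set $\mathbf A\subseteq\mathbf K\setminus\{X,Y\}$. Order the block with $\mathbf A$ first, then $X$ and $Y$, then the rest. Include every forward edge except $X\to Y$.

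The members of $\mathbf A$ are common parents of $X$ and $Y$, and the rest are common children. With Lemma 1, this shows that $\mathbf S$ d-separates $X$ and $Y$ exactly when $\mathbf S\cap\mathbf K=\mathbf A$. All other answers agree with the base. There are $\lfloor n/(\Delta+1)\rfloor\binom{\Delta+1}2 2^{\Delta-1}$ alternatives. For a fixed $T$ in a block, $\Delta2^{\Delta-1}$ of them change $\mathbf{PC}_T$. Lemma 5 gives both bounds.

(b) A block consists of binary variables $Z_1,\dots,Z_{\Delta-1}$ and two variables that are vectors of bits, $X=(X_0,\dots,X_{\Delta-1})$ and $Y=(Y_0,\dots,Y_{\Delta-1})$. The pair $(X_0,Y_0)$ and the triples $(X_i,Z_i,Y_i)$, $i\ge1$, are mutually independent and have strictly positive distributions.

In the base, $X_0$ and $Y_0$ are dependent and each triple is faithful to $X_i\to Z_i\leftarrow Y_i$. The distribution factorizes over the DAG with edges $X\to Y$ and $X\to Z_i\leftarrow Y$.

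There is one alternative for each $A\subseteq\{1,\dots,\Delta-1\}$ with $|A|\le d$. In it $X_0$ and $Y_0$ are independent, and the triples with $i\in A$ are instead faithful to $X_i\to Z_i\to Y_i$. The distribution factorizes over the DAG with $X\to Z_i\to Y$ for $i\in A$ and $X\to Z_i\leftarrow Y$ for $i\notin A$, in which $X$ and $Y$ are not adjacent. All these DAGs respect the bounds $\Delta$ and $d$.

Conditional mutual information adds over independent factors, which determines every answer within a block:

- In all instances, $Z_i$ and $Z_j$ ($i\ne j$) are independent given any set.
- In all instances, $Z_i$ is dependent on $X$, and on $Y$, given any set.
- In the base, $X$ and $Y$ are always dependent. In the alternative $A$, they are independent given $\mathbf S$ exactly when $\{i:Z_i\in\mathbf S\}=A$.

So all instances are adjacency faithful, and Lemma 5 applies with

$$J=\Big\lfloor\frac n{\Delta+1}\Big\rfloor\sum_{i\le d}\binom{\Delta-1}i\ \ge\ \frac12\Big\lfloor\frac n{\Delta+1}\Big\rfloor\sum_{i\le d}\binom{\Delta}i .$$

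If $\Delta\le2d$, the last sum is at least $W(\Delta,d)/2$. Otherwise it is at least $\binom\Delta d\ge W(\Delta,d)/(\Delta+1)$, because $d$ is a mode of the binomial distribution with parameters $\Delta$ and $d/\Delta$. Hence $J=\Omega(nW(\Delta,d)/\Delta^2)$. □

## Appendix C: Proof of the bounds for local procedures

**Proof of Theorem 4(a):** Use the tests of Phase I to find the neighbors in $\mathcal H$ of $T$, and then of each such neighbor $X$. Test $X$ against $T$ given every set of at most $\Delta$ other neighbors of $T$, and every set of at most $\Delta$ other neighbors of $X$. Keep $X$ if all answers are *false*. If $X\notin\mathbf{PC}_T$, then $\mathbf{Pa}_T$ or $\mathbf{Pa}_X$ is a separator by Lemma 1, and it is tried. The count follows from $\sum_{i\le\Delta}\binom{\Delta^2}i\le(e\Delta)^\Delta$. □

For part (b) we construct a random DAG. Put $a=\lfloor\Delta/35\rfloor$, $m=\lfloor(\Delta-2)/4\rfloor$, $R=2r+3$ and $\varepsilon=(2m)^{-a}$.

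*Layers.* There are layers $\mathbf U_1,\dots,\mathbf U_R$, and $T$ is a fixed node of $\mathbf U_1$. Each layer consists of $a$ groups of $2m$ nodes. The nodes of a group have fixed colors $1,\dots,m$, each used twice.

Independently for each group, rank its nodes $1,\dots,2m$ uniformly at random. Let $\mathbf E_i$ be the nodes of $\mathbf U_i$ of rank at most $m$, and let $\mathbf L_i=\mathbf U_i\setminus\mathbf E_i$. For $i<R$ and $c\le m$, join the node of rank $c$ in each group of $\mathbf U_{i+1}$ to all nodes of color $c$ in $\mathbf U_i$. Each node of $\mathbf U_i$ thus has $a$ neighbors in $\mathbf E_{i+1}$, which we call its *hidden parents*.

*Junctions.* For each $i\le R$ there are two junctions, $\mathbf J_i^-$ and $\mathbf J_i^+$. Each is *attached* to the groups of those layers among $\mathbf U_{i-2},\dots,\mathbf U_{i+1}$ that exist. The number $g$ of these groups satisfies $2\le g\le4a$. A junction is a path of $\binom g2+g$ new nodes. First comes one node for each pair of attached groups, joined to all members of both groups. Then comes one node for each attached group, joined to all its members.

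*Directions.* Orient every edge forward in the order

$$\mathbf J_R^-,\mathbf E_R,\ \dots,\ \mathbf J_1^-,\mathbf E_1,\ \mathbf J_1^+,\mathbf L_1,\ \dots,\ \mathbf J_R^+,\mathbf L_R,$$

with each junction listed in the order of its path. The result is a DAG on $O(r\Delta^2)$ nodes in which hidden parents are indeed parents.

A junction node has degree at most $4m+2\le\Delta$. A layer node has at most $4a$ neighbors in each of at most 8 junctions, at most $a$ in the next layer and at most $2a$ in the previous one. Its degree is at most $35a\le\Delta$.

The junctions have the following property:

(∗) Let $U$, $U'$ and $Q$ be distinct nodes in groups attached to a junction. If $U$ and $U'$ precede the junction and $Q$ follows it, then $U$ and $U'$ have a common child that is an ancestor of $Q$.

Indeed, some node in the first part of the junction is a child of both $U$ and $U'$. The path leads from it to the node of $Q$'s group, which is a parent of $Q$.

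**Lemma 6.** *Fix $i\le R-2$, nodes $Y\in\mathbf U_i$ and $X\in\mathbf U_{i+1}$, and a set $\mathbf S$ of other nodes. The probability that $\mathbf S$ d-separates $X$ and $Y$ is at most $2\varepsilon$.*

**Proof:** Say that $\mathbf S$ *exposes* a node $Z\in\mathbf U_j$, $j<R$, if it contains all hidden parents of $Z$ and no member of $\mathbf L_{j+1}$.

For a fixed $Z$ this has probability at most $\varepsilon$. To see this, consider a group of $\mathbf U_{j+1}$ that meets $\mathbf S$ in $s$ nodes. Exposure requires that $1\le s\le m$ and that all $s$ nodes have rank at most $m$, which has probability at most $2^{-s}$. One of them must also have rank equal to the color of $Z$, which has conditional probability $s/m$. The product is at most $1/(2m)$, and the $a$ groups are independent.

It now suffices to show that a d-separating set $\mathbf S$ exposes $X$ or $Y$. If $X\in\mathbf E_{i+1}$, put $(Z,Z',j)=(Y,X,i)$. If $X\in\mathbf L_{i+1}$, put $(Z,Z',j)=(X,Y,i+1)$. Then $Z\in\mathbf U_j$ and $j<R$. In the first case $Z'\in\mathbf E_{j+1}$. In the second case $Z\in\mathbf L_j$ and $Z'\in\mathbf U_{j-1}$.

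Let $\mathcal M$ be the moral graph of the sub-DAG on $X$, $Y$, $\mathbf S$ and their ancestors. The set $\mathbf S$ separates $Z$ from $Z'$ in $\mathcal M$.

Let $U$ be a hidden parent of $Z$. It differs from $Z'$, because d-separated nodes are not adjacent. Consider the junction $\mathbf J_j^-$ if $Z\in\mathbf E_j$, and $\mathbf J_j^+$ otherwise. It is attached to the groups of $U$, $Z'$ and $Z$. In both cases $U$ and $Z'$ precede it and $Z$ follows it. By (∗), $Z'-U-Z$ is a path in $\mathcal M$, so $U\in\mathbf S$.

Suppose next that $Q\in\mathbf S\cap\mathbf L_{j+1}$. The junction $\mathbf J_{j+1}^+$ is attached to the groups of $Z$, $Z'$ and $Q$. It follows $Z$ and $Z'$ and precedes $Q$. By (∗), $Z$ and $Z'$ are adjacent in $\mathcal M$, a contradiction. Hence $\mathbf S$ exposes $Z$. □

**Proof of Theorem 4(b):** Call a pair *critical* if its members lie in consecutive layers. Let $Ind$ report d-separation on critical pairs. On any other pair, let it return *false* exactly when the two nodes are adjacent. This test is admissible.

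Let $Ind_0$ agree with $Ind$ on non-critical pairs and always return *false* on critical pairs. The adjacency of a non-critical pair does not depend on the ranks, so neither does $Ind_0$.

Give index $i$ to the nodes of $\mathbf U_i$ and $\mathbf J_i^\pm$. An edge of the dependence graph of $Ind$ changes the index by at most 2. So every critical pair that an $r$-local procedure tests under $Ind$ lies in $\mathbf U_i\times\mathbf U_{i+1}$ for some $i\le2r+1=R-2$.

Suppose the procedure makes at most $q$ tests. Fix its random bits and run it on $Ind_0$, stopping it if it asks for more than $q$ tests. This run does not depend on the ranks. The run on $Ind$ can first depart from it only at a test in which a critical pair is d-separated. That test is made under $Ind$, so it has $i\le R-2$. By Lemma 6 and a union bound over the tests of the fixed run, a departure has probability at most $2q\varepsilon$.

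Without a departure, the output is a set that does not depend on the ranks. But $\mathbf{PC}_T\cap\mathbf U_2$ is the set of hidden parents of $T$, which is uniform over $(2m)^a$ possibilities. The fixed output is therefore correct with probability at most $\varepsilon$. Averaging over the random bits gives $2/3\le(2q+1)\varepsilon$, that is, $q\ge(2m)^a/3-1/2$. □
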